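# Sample Complexity of Weak-Signal Latent-Variable Models under Non-Smooth Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** At small signal strength $\beta$, a latent-variable model with Gaussian noise requires about $\beta^{-2r}$ samples, where $r$ is the lowest degree at which the signal moments identify the parameter. This law was recently extended to noise with an analytic likelihood ratio. We determine what replaces it when the noise is not smooth. Let the noise have i.i.d. coordinates with a density $f$ that satisfies a mild shape condition, and let $s$ be the Sobolev index of $\sqrt f$. For every model with bounded signal, the sample complexity is of order $\beta^{-2\rho}$, with an explicit logarithmic factor when $s$ is an integer. The order $\rho$ is defined like $r$, except that the monomial $x^\alpha$ has the *truncated degree* $\sum_i\min(\alpha_i,s)$. We also prove that the classical law holds at order $r$ if and only if $\sqrt f\in H^r$, and we find the dependence on the target accuracy when $s>1$. For example, multi-reference alignment needs $\beta^{-6}$ samples under Gaussian noise, $\beta^{-5}$ under Laplace noise, and $\beta^{-2}$ under uniform noise.

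## 1 Introduction

In multi-reference alignment (MRA), cryo-electron microscopy and related problems, each observation is a noisy copy of a signal that has undergone an unobserved random transformation. When the signal is weak, the transformations cannot be estimated, and information must be pooled across observations.

For Gaussian noise the cost of this pooling is known. If moments first identify the parameter at degree $r$, then the sample complexity at signal strength $\beta$ is of order $\beta^{-2r}$ [2, 3, 4]. We call this the *moment-order law*. Balanov, Bendory and Edidin [1] extended it to broad classes of additive noise and exponential families, assuming that the likelihood ratio is analytic in $\beta$.

Analyticity excludes Laplace noise, uniform noise, and one-sided laws such as the exponential and Gamma distributions. This leaves a basic question:

> Is the moment-order law a property of weak signals or of smooth noise, and what takes its place when the noise is not smooth?

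We show that the law is a property of smooth noise. Moments still govern the non-smooth case, but the noise changes how they are graded. High powers of one coordinate become cheap, while products of different coordinates remain expensive. As a result, the optimal estimator can rely on different invariants from those used under Gaussian noise.

### 1.1 The additive weak-signal model

Let $\Theta\subset\mathbb R^m$ be compact. We observe $n$ independent copies of

$$Y=\beta X+\xi,\qquad X=S(Z;\theta)\in[-1,1]^d. \tag{1.1}$$

The latent variable $Z$ has an arbitrary known law, and $S$ is continuous in $\theta$. The noise $\xi$ is independent of $Z$ and has i.i.d. coordinates with known density $f$. Any bounded signal can be rescaled to lie in the cube.

Let $\mu_\theta$ be the law of $X$. Error is measured by a continuous pseudo-metric $d_{\rm eq}\not\equiv0$ that vanishes exactly when $\mu_\theta=\mu_{\theta'}$, such as the distance between group orbits. Statements about generic signals are obtained by taking $\Theta$ to be a compact set of such signals.

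The sample complexity $n^\star(\varepsilon,\delta;\beta)$ is the least $n$ for which some estimator has error at most $\varepsilon$ with probability at least $1-\delta$, for every $\theta\in\Theta$. Throughout, $\delta\le1/8$.

For $\alpha\in\mathbb N^d$, write $M_\alpha(\theta)=\int x^\alpha d\mu_\theta$. A family of moments *separates* $\Theta$ if their agreement at $\theta$ and $\theta'$ forces $d_{\rm eq}(\theta,\theta')=0$. The *moment order* $r$ is the least integer for which the moments with $|\alpha|\le r$ separate $\Theta$.

### 1.2 Main results

We assume that $f$ has no deep valleys (Assumption 2.1), which holds for every unimodal density. The noise then enters through one number $s\in(0,\infty]$, the decay index of the Fourier transform of $\sqrt f$ (Assumption 2.2). Define the truncated degree

$$|\alpha|_s=\sum_{i=1}^d\min(\alpha_i,s),$$

and let $\rho$ be the least number for which the moments with $|\alpha|_s\le\rho$ separate $\Theta$.

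**Theorem 1.1 (Informal main theorem: fixed accuracy; see Theorems 2.6 and 3.2).** *For every model (1.1) with $\rho<\infty$ and every small fixed $\varepsilon$,*

$$n^\star(\varepsilon,\delta;\beta)\asymp\frac{\beta^{-2\rho}}{\log^\kappa(1/\beta)}\,\log(1/\delta),$$

*where $\kappa\in\{0,\dots,d\}$ is explicit and vanishes unless $s$ is an integer.*

One always has $\min(r,s)\le\rho\le\min(r,ds)$. For $s=\infty$ this recovers the moment-order law. For $s<\infty$ the exponent is bounded over all models in dimension $d$, however large their moment order.

**Theorem 1.2 (Informal main theorem: range of the classical law; see Theorem 2.7).** *The rate $\beta^{-2r}$ holds for all models of moment order $r$ if and only if $\sqrt f$ belongs to the Sobolev space $H^r(\mathbb R)$.*

**Theorem 1.3 (Informal main theorem: shrinking accuracy; see Theorem 4.2).** *Let $s>1$, and let $\rho_{\rm loc}$ be the truncated degree needed for stable local identification. Up to explicit logarithmic factors at integer $s$,*

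$$n^\star(\varepsilon,\delta;\beta)\asymp\max\{\beta^{-2\rho},\ \beta^{-2\rho_{\rm loc}}\varepsilon^{-2}\}\log(1/\delta).$$

### 1.3 Motivating examples

**Laplace noise.** The event $|Y_i|\lesssim\beta$ has probability of order $\beta$. On this event, the kink of $f$ produces a relative perturbation of order $\beta$ that depends on the entire law of $X_i$. The mean of any continuous function of $X_i$ can therefore be estimated from about $\beta^{-3}$ samples. The mean of $X_i$ itself costs $\beta^{-2}$, and costs multiply across coordinates. Thus $\mathbb E X_1^2X_2$ costs $\beta^{-5}$, whereas $\mathbb E X_1X_2X_3$ still costs $\beta^{-6}$.

**Multi-reference alignment.** Here $X$ is a uniformly random cyclic shift of a generic vector. Corollary 5.1 gives the following rates. Gamma noise of shape $a$ has $s=a/2$, so every exponent in $(0,6]$ occurs.

| Noise | $s$ | Sample complexity of MRA |
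|---|---|---|
| Uniform, exponential | $1/2$ | $\beta^{-2}$ |
| Epanechnikov, Gamma(2) | $1$ | $\beta^{-4}/\log(1/\beta)$ |
| Laplace, Gamma(3) | $3/2$ | $\beta^{-5}$ |
| Gamma(4) | $2$ | $\beta^{-6}/\log(1/\beta)$ |
| Gaussian, logistic, Student | $\infty$ | $\beta^{-6}$ |

### 1.4 Related work

The closest work is [1], whose formulation of sample complexity and distinction between global and local orders we adopt. That paper also covers dependent noise coordinates and non-additive channels, which we do not treat. Recent results on dihedral MRA and cryo-EM [5, 6] work within the moment-order law. Non-uniform shifts improve the MRA rate to $\beta^{-4}$ [7], but do so by lowering $r$.

Singular densities are known to accelerate the estimation of a single location parameter [8]. In optics, zeros of a point-spread function improve the resolution of two nearby sources [9]. We know of no earlier sharp results for orbit recovery, or for general multivariate latent laws, under non-smooth noise.

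Our lower bounds use moment matching, a standard device for mixtures [10]. Higher-order Fisher information was introduced by Lions and Toscani [11] and studied by Bobkov [12], whose inequalities treat order two without any shape condition. Our use of maximal functions follows the pointwise interpolation method of Maz'ya and Shaposhnikova [13].

### 1.5 Notation

We write $u=\sqrt f$, and $\hat u$ for its unitary Fourier transform. The law of $Y$ when $X\sim\mu$ is $P_{\mu,\beta}$, and $M_\alpha(\mu)=\int x^\alpha d\mu$. The Hellinger distance is given by $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2(\mathbb R)$. Constants may depend on the noise, the model and fixed integer orders, but never on $\beta$, $\delta$ or the scale $b$ introduced below.

## 2 Information-theoretic characterization

### 2.1 Regularity of the noise

**Assumption 2.1 (No deep valleys).** There are $A\ge1$ and $\ell>0$ such that a version $f:\mathbb R\to[0,\infty]$ of the density satisfies

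$$\min\{f(x),f(z)\}\le A f(y)\qquad\text{whenever }x<y<z\le x+\ell. \tag{2.1}$$

This holds for unimodal densities, and whenever $\log f$ has uniformly bounded oscillation on unit intervals. It imposes no smoothness or moment condition.

For $k\in\mathbb N$ and $b>0$, define

$$\omega_k(b)^2=\int\min(1,|bt|)^{2k}|\hat u(t)|^2dt,\qquad \omega_\alpha(b)=\prod_{i=1}^d\omega_{\alpha_i}(b).$$

Then $\omega_0=1$, and $\omega_k(b)$ decreases in $k$ and increases in $b$. Since $|\hat u|^2$ is a probability density, for $b\le1\le L$ we have

$$\omega_k(Lb)\le L^k\omega_k(b),\qquad \omega_k(b)\ge cb^k,\qquad \omega_j(b)\omega_k(b)\le\omega_{j+k}(b). \tag{2.2}$$

The last bound follows from Hölder's inequality.

**Assumption 2.2 (Smoothness index).** Let $\tau(T)=\int_{|t|>T}|\hat u|^2$. Either $\tau(T)\asymp T^{-2s}$ as $T\to\infty$ for some $0<s<\infty$, or $\tau$ decays faster than every power, in which case $s=\infty$.

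For instance, $|\hat u(t)|^2$ is proportional to $(1/4+t^2)^{-2}$ for Laplace noise and to $(1/4+t^2)^{-(a+1)/2}$ for Gamma($a$) noise. For $k\ge1$, the identity $\omega_k(b)^2=2kb^{2k}\int_0^{1/b}T^{2k-1}\tau(T)\,dT$ gives

$$\omega_k(b)^2\asymp\begin{cases}b^{2k},&k<s,\\ b^{2s}\log(1/b),&k=s,\\ b^{2s},&k>s.\end{cases} \tag{2.3}$$

Hence $\omega_\alpha(\beta)^2\asymp\beta^{2|\alpha|_s}\log^{\kappa(\alpha)}(1/\beta)$, where $\kappa(\alpha)=\#\{i:\alpha_i=s\}$.

### 2.2 Statistical distinguishability

Two latent laws are exactly as hard to distinguish as their cheapest mismatched moment is to estimate.

**Theorem 2.3 (Hellinger distance).** *Let $\mu\ne\nu$ be probability measures on $[-1,1]^d$. Under Assumption 2.1, as $\beta\to0$,*

$$h(P_{\mu,\beta},P_{\nu,\beta})\lesssim\max\{\omega_\alpha(\beta):M_\alpha(\mu)\ne M_\alpha(\nu)\}. \tag{2.4}$$

*If Assumption 2.2 also holds, the two sides are of the same order.*

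The inequality is proved in Appendix B and its converse in Appendix D.

**Example 2.4 (Why a shape condition is needed).** The density $f(y)=y^2e^{-y^2/2}/\sqrt{2\pi}$ has a deep valley at the origin. Its square root has a kink, so $s=3/2$. For distinct laws on the line with three matching moments, the formula would predict $h^2\asymp\beta^3$. But $f$ is a Schwartz function, so Taylor's theorem in $L^1$ gives $h^2\le\|p-q\|_1=O(\beta^4)$.

### 2.3 Global identifiability order

Under Assumption 2.2, write $\alpha\preceq\gamma$ if $\omega_\gamma(\beta)=O(\omega_\alpha(\beta))$. Equivalently, either $|\alpha|_s<|\gamma|_s$, or the truncated degrees agree and $\kappa(\alpha)\ge\kappa(\gamma)$. This total preorder extends the coordinatewise order. It has finitely many levels below any given index, and finitely many levels in all if $s<\infty$.

**Definition 2.5.** The *global index* $\alpha_{\rm glob}$ is a $\preceq$-least index such that $\{M_\alpha:\alpha\preceq\alpha_{\rm glob}\}$ separates $\Theta$. We set $\rho=|\alpha_{\rm glob}|_s$ and $\kappa=\kappa(\alpha_{\rm glob})$.

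Compactly supported measures are determined by their moments, so this index always exists when $s<\infty$. When $s=\infty$, we assume that the moment order is finite.

### 2.4 Sample-complexity lower bound

**Theorem 2.6 (Minimax lower bound).** *Under Assumptions 2.1 and 2.2, there is $c>0$ such that, for all sufficiently small $\varepsilon$ and $\beta$,*

$$n^\star(\varepsilon,\delta;\beta)\ge c\,\omega_{\alpha_{\rm glob}}(\beta)^{-2}\log(1/\delta).$$

### 2.5 Conditions for the moment-order law

The next result does not use Assumption 2.2. It is proved, together with Theorem 2.6, in Appendix D.

**Theorem 2.7.** *Suppose Assumption 2.1 holds, and fix an integer $r\ge1$. The following are equivalent.*

1. *$\sqrt f\in H^r(\mathbb R)$.*
2. *The Fisher information of order $r$ is finite: $f^{(r)}=D\sqrt f$ as distributions, for some $D\in L^2$.*
3. *Every model (1.1) of moment order $r$ has $n^\star\asymp\beta^{-2r}\log(1/\delta)$ for each small fixed $\varepsilon$.*

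*If these conditions fail, every two-point model on the line of moment order $r$ has $n^\star=o(\beta^{-2r})$ for fixed $\varepsilon$ and $\delta$.*

## 3 Rate-optimal recovery via the method of moments

To attain the lower bound, we estimate signal moments using non-polynomial statistics adapted to the noise.

**Proposition 3.1 (Moment statistics).** *Suppose Assumptions 2.1 and 2.2 hold. Fix $\alpha\in\mathbb N^d$ and $\eta>0$. For all small $\beta$ there is a bounded function $\Psi_\alpha$ such that $U_\alpha(x)=\mathbb E\Psi_\alpha(\beta x+\xi)$ satisfies*

$$\|U_\alpha-x^\alpha\|_{C^1([-1,1]^d)}\le\eta,\qquad \sup_{x\in[-1,1]^d}\mathbb E\Psi_\alpha(\beta x+\xi)^2\le C_\eta\,\omega_\alpha(\beta)^{-2}.$$

*For an arbitrary density $f$, the same statement holds with second-moment bound $C\beta^{-2|\alpha|}$.*

The construction is given in Appendix C. For a finite set of indices $\mathcal B$, put $\Gamma_\alpha(\theta)=\int U_\alpha\,d\mu_\theta$. Let $\widehat\Gamma_\alpha$ be a median-of-means estimate [15] formed from the observed values of $\Psi_\alpha(Y)$, and define

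$$\widehat\theta\in\arg\min_{\theta\in\Theta}\ \max_{\alpha\in\mathcal B}|\widehat\Gamma_\alpha-\Gamma_\alpha(\theta)|. \tag{3.1}$$

**Theorem 3.2 (Rate-optimality).** *Suppose Assumptions 2.1 and 2.2 hold. For each $\varepsilon>0$ there are $\mathcal B$, $\eta$ and $C_\varepsilon$ with the following property. For all small $\beta$ and all $\theta\in\Theta$, the estimator (3.1) has error at most $\varepsilon$ with probability at least $1-\delta$ whenever*

$$n\ge C_\varepsilon\,\omega_{\alpha_{\rm glob}}(\beta)^{-2}\log(1/\delta).$$

The proof is in Appendix D.

## 4 Global-to-local sample complexity

We now let $\varepsilon$ tend to zero together with $\beta$. The following conditions are truncated-degree versions of the local properties that [1, Section 4] obtains at generic points of algebraic models.

**Assumption 4.1 (Local index).** There are an index $\alpha_{\rm loc}$ and constants $c,C,\eta_0>0$ such that:

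1. The Wasserstein distance satisfies $W_1(\mu_\theta,\mu_{\theta'})\le Cd_{\rm eq}(\theta,\theta')$.
2. For some finite set $\mathcal B$ of indices $\alpha\preceq\alpha_{\rm loc}$, and whenever $d_{\rm eq}(\theta,\theta')\le\eta_0$,
$$\max_{\alpha\in\mathcal B}|M_\alpha(\theta)-M_\alpha(\theta')|\ge c\,d_{\rm eq}(\theta,\theta').$$
3. There is a curve $(\theta_t)_{0\le t\le t_0}$ in $\Theta$, with $t_0>0$ and $d_{\rm eq}(\theta_t,\theta_0)\ge ct$, along which all moments with $\alpha\prec\alpha_{\rm loc}$ are constant. The maps $t\mapsto S(z;\theta_t)$ are $C^1$ with uniformly bounded derivatives.

**Theorem 4.2 (Two-scale law).** *Suppose Assumptions 2.1, 2.2 and 4.1 hold with $s>1$. Uniformly over small $\beta$ and $\varepsilon$,*

$$n^\star(\varepsilon,\delta;\beta)\asymp\max\{\omega_{\alpha_{\rm glob}}(\beta)^{-2},\ \omega_{\alpha_{\rm loc}}(\beta)^{-2}\varepsilon^{-2}\}\log(1/\delta).$$

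The proof is in Appendix E.

## 5 Applications to orbit recovery

Assumptions 2.1 and 2.2 are in force in this section. We omit the factor $\log(1/\delta)$, and $\varepsilon$ is small and fixed unless it appears in the rate. Proofs are in Appendix F.

### 5.1 Multi-reference alignment

Let $d\ge3$ and $X_i=\theta_{i+Z}$, with $Z$ uniform on $\mathbb Z_d$. Let $d_{\rm eq}$ be the Euclidean distance between orbits. Call $\theta$ *generic* if:

- its entries are distinct;
- its Fourier coefficients are nonzero;
- every permutation of its entries other than a cyclic shift changes $\sum_i\theta_i^2\theta_{i+1}$.

Almost every $\theta$ is generic. Let $\Theta$ be a compact set of generic signals that has nonempty interior and contains some signal together with its reversal.

**Corollary 5.1.** *For MRA, $n^\star\asymp[\omega_1(\beta)\omega_2(\beta)]^{-2}$. Thus, for $s\notin\{1,2\}$,*

$$n^\star\asymp\beta^{-2\min(1,s)-2\min(2,s)}.$$

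*If $s>1$ and $s\ne3$, then, uniformly over small $\varepsilon$,*

$$n^\star\asymp[\omega_1(\beta)\omega_2(\beta)]^{-2}+\beta^{-2\min(3,s)}\varepsilon^{-2}.$$

Laplace noise gives $\beta^{-5}+\beta^{-3}\varepsilon^{-2}$, compared with $\beta^{-6}\varepsilon^{-2}$ for Gaussian noise. Under Laplace noise, the sample size needed to tell a signal from its reversal already yields accuracy of order $\beta$.

### 5.2 Permutation groups

Let $G$ be a group of permutations of $\{1,\dots,d\}$, and let $X_i=\theta_{Z(i)}$ with $Z$ uniform on $G$. Let $\Theta$ be a compact set of vectors with distinct entries. Assume that it is invariant under all permutations and does not consist only of the permutations of one vector.

Wielandt's $k$-closure of $G$ [16] is the group of permutations that preserve every $G$-orbit of $k$-tuples. Let $k(G)$ be the least $k\ge1$ for which this closure equals $G$.

**Corollary 5.2.** *If $s<1$, then $n^\star\asymp\beta^{-2s\,k(G)}$.*

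For such noise, a combinatorial invariant of the group replaces the degree of its separating polynomials. The alternating group with $d\ge3$ has moment order $\binom d2$ and $k(G)=d-1$. Its sample complexity is $\beta^{-d(d-1)}$ under Gaussian noise and $\beta^{-(d-1)}$ under uniform noise.

### 5.3 Generic linear measurements

Let $S_0(Z;\theta)\in\mathbb R^q$ be a bounded latent signal of moment order $r$ whose moments are polynomials in $\theta\in\mathbb R^m$. This includes linear actions of compact groups, with or without a projection.

**Corollary 5.3.** *If $d\ge2m+1$, then for almost every $B\in\mathbb R^{d\times q}$ the model $Y=\beta BS_0(Z;\theta)+\xi$ has $n^\star\asymp\omega_r(\beta)^{-2}$.*

Whatever the group, the rate is therefore $\beta^{-1}$ under uniform noise and at most $\beta^{-3}$ under Laplace noise.

## 6 Discussion and outlook

**A recipe for non-smooth noise.** To analyze a new model, first read $s$ from the Fourier decay of $\sqrt f$. Then order the monomials by truncated degree and find the first level that identifies the parameter. The first step involves only the noise, and the second is algebraic.

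**Future directions.** Our results concern a known noise law with independent coordinates in fixed dimension. For dependent coordinates, the directions in which the density is singular should also matter. Shrinking accuracy for $s\le1$ is not settled here. The factor $\varepsilon^{-2}$ already fails for a location parameter under uniform noise. Finally, Example 2.4 shows that densities with deep valleys require a different description.

# Appendix

**Appendix organization.** Appendix A derives the analytic consequences of Assumption 2.1. Appendix B bounds the Hellinger distance, and Appendix C constructs the moment statistics. Appendices D and E prove the fixed- and shrinking-accuracy theorems. Appendix F treats the applications.

## A Analytic preliminaries

**Lemma A.1.** *Let $g\ge0$ satisfy (2.1), let $0<t\le\ell/2$, and let $P(x)=\sum_{j<k}a_jx^j$. For every $y$,*

$$\sum_{j<k}|a_j|t^j\le C_{A,k}\Big(\inf_{|x|<t/2}g(y+x)+\frac1t\int_{-t}^t|g(y+x)-P(x)|\,dx\Big).$$

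*Proof.* Call the infimum $\iota$. If both $[-t,-t/2]$ and $[t/2,t]$ contained a point with $g(y+x)>A\iota$, then (2.1) would give $\iota>\iota$. So on one of these intervals, $|P|\le A\iota+|g(y+\cdot)-P|$. Average over that interval and use the equivalence of norms on polynomials of degree less than $k$. ∎

The next lemma gives a polynomial model of $u$ at scale $b$. Its coefficients decay geometrically wherever $u$ is large compared with the approximation error.

**Lemma A.2.** *Suppose Assumption 2.1 holds. Fix $k\ge1$, let $b$ be small, and put $\underline u(y)=\inf_{|x|<2}u(y-bx)$. There are a function $N>0$ and polynomials $T_y(x)=\sum_{j<k}a_j(y)x^j$ with the following properties, where*

$$e(x,y)=u(y-bx)-T_y(x),\qquad\Lambda=\max(\underline u,N),\qquad t_*=(\Lambda/N)^{1/k}.$$

1. *$\|N\|_2+\sup_{|x|\le2}\|e(x,\cdot)\|_2\le C\omega_k(b)$.*
2. *Almost everywhere, $|a_j|\le C\Lambda t_*^{-j}$ and $a_0\ge\underline u-N$.*
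3. *If Assumption 2.2 holds with $s>1$, then $\sup_{|x|\le2}\|\partial_xe(x,\cdot)\|_2\le C\omega_k(b)$.*

*Proof.* Write $u=v+w$, where $\hat v=\hat u\,\mathbf 1_{|bt|\le1}$. Then $\|w\|_2^2+b^{2k}\|v^{(k)}\|_2^2=\omega_k(b)^2$. Let $T_y$ be the Taylor polynomial of $x\mapsto v(y-bx)$ at zero, and set

$$N=\mathcal Mw+b^k\mathcal Mv^{(k)}+b^ku.$$

Part 1 follows from the maximal inequality, (2.2), and Taylor's formula in $L^2$. Part 3 follows in the same way, because $b\|w'\|_2\le C\omega_k(b)$ when $s>1$. Also, $a_0=u-w\ge\underline u-N$ almost everywhere.

For $t\ge1$, the integral form of Taylor's remainder gives $t^{-1}\int_{-t}^t|e(x,y)|\,dx\le Ct^kN(y)$. The function $u$ satisfies (2.1) with constant $\sqrt A$. Lemma A.1 at radius $bt$ therefore yields

$$\sum_{j<k}|a_j|t^j\le C(\underline u+t^kN),\qquad 4\le t\le\ell/(2b).$$

Since $N\ge b^k\underline u$, we have $1\le t_*\le1/b$. Hence some admissible $t$ is comparable to $t_*$, and for this $t$ the right side is at most $C\Lambda$. ∎

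**Lemma A.3.** *Let $g$ be a density satisfying (2.1), with $g^{(k-1)}$ locally absolutely continuous. Suppose $|g^{(k)}|\le D\sqrt g$ almost everywhere, where $D\in L^2$. Then*

$$\|(\sqrt g)^{(k)}\|_2\le C_{A,\ell,k}(1+\|D\|_2).$$

*Proof.* Put $N=\mathcal MD+(2/\ell)^k\sqrt g$. Fix $y$ with $g(y)>0$ and $N(y)<\infty$. Let $t=(\sqrt{g(y)}/N(y))^{1/k}\le\ell/2$, and let $\bar g=\sup_{|x|\le t}g(y+x)$.

On $[y-t,y+t]$, the function $g$ differs from its Taylor polynomial of degree $k-1$ by at most $2t^k\mathcal MD(y)\sqrt{\bar g}\le2\sqrt{g(y)\bar g}$. Lemma A.1 gives

$$\bar g+\sum_{j<k}t^j|g^{(j)}(y)|\le C\big(g(y)+\sqrt{g(y)\bar g}\big).$$

Thus $\bar g\le Cg(y)$, and $|g^{(j)}(y)|\le Cg(y)t^{-j}$ for $j<k$. The same bound holds for $j=k$ almost everywhere, by hypothesis.

For $\epsilon>0$, the $k$th derivative of $\sqrt{g+\epsilon}$ is a linear combination of terms $(g+\epsilon)^{1/2-l}g^{(j_1)}\cdots g^{(j_l)}$ with $j_i\ge1$ and $\sum j_i=k$. Where $g>0$, each term is at most $C\sqrt g\,t^{-k}=CN$ in absolute value. On $\{g=0\}$, all terms vanish almost everywhere. Let $\epsilon\to0$ and apply the maximal inequality. ∎

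## B The Hellinger upper bound

### B.1 Polynomial approximation of the channel

**Lemma B.1.** *Suppose Assumption 2.1 holds. For $k\ge0$ and small $b$, there are functions $Q_k(x,y)$ and $R_k(x,y)$ such that $Q_0=0$, $Q_k$ is a polynomial in $x$ of degree less than $k$, and for $|x|<2$,*

$$|f(y-bx)-Q_k(x,y)|\le u(y-bx)R_k(x,y)\quad\text{for a.e. }y,\qquad\|R_k(x,\cdot)\|_2\le C\omega_k(b).$$

*If Assumption 2.2 holds with $s>1$, the same bound holds for the $x$-derivative of the difference.*

*Proof.* For $k=0$, take $R_0=u(y-bx)$, adding $2b|u'(y-bx)|$ when $s>1$. For $k\ge1$, use Lemma A.2 and set

$$Q_k(x,y)=\mathbf 1\{\underline u(y)\ge N(y)\}\sum_{i+j<k}a_i(y)a_j(y)x^{i+j}.$$

Write $u_x=u(y-bx)$.

Where $\underline u<N$, we have $Q_k=0$ and $|T_y|+|T_y'|\le CN$. The identities $u_x^2=u_x(e+T_y)$ and $\partial_xu_x^2=2u_x(\partial_xe+T_y')$ then give the bounds.

Where $\underline u\ge N$, we have $|T_y|+|T_y'|\le C\underline u\le Cu_x$. Each coefficient discarded from $T_y^2$ is at most $C\underline u^2t_*^{-k}=C\underline uN\le Cu_xN$. Moreover,

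$$u_x^2-T_y^2=e\,(u_x+T_y),\qquad\partial_x(u_x^2-T_y^2)=2u_x\partial_xe+2eT_y'.$$

In both cases we may take $R_k=C(|e|+N)$, adding $C|\partial_xe|$ when $s>1$. ∎

### B.2 Tensorization

Let $\mathcal A\subset\mathbb N^d$ be nonempty and upward closed in the coordinatewise order. By Dickson's lemma it has finitely many minimal elements. Choose $K\ge1$ so that they all lie in $\{0,\dots,K\}^d$, and put $\mathcal A_K=\mathcal A\cap\{0,\dots,K\}^d$.

Apply Lemma B.1 with $b=\beta$, and write $f(y-\beta x)=\sum_{k=0}^K\Delta_k(x,y)$, where

$$\Delta_k=Q_{k+1}-Q_k\quad(k<K),\qquad\Delta_K=f(y-\beta x)-Q_K.$$

For $k<K$, the function $\Delta_k$ is a polynomial in $x$ of degree at most $k$. With $\widetilde R_k=R_k+R_{k+1}$,

$$|\Delta_k(x,y)|\le u(y-\beta x)\widetilde R_k(x,y),\qquad\|\widetilde R_k(x,\cdot)\|_2\le C\omega_k(\beta). \tag{B.1}$$

When $s>1$, the same bound holds for $\partial_x\Delta_k$. By Cauchy–Schwarz, the functions $\Delta_k(x,\cdot)$ are uniformly bounded in $L^1$, which justifies the uses of Fubini's theorem below. Set $\Delta_\gamma(x,y)=\prod_i\Delta_{\gamma_i}(x_i,y_i)$.

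**Lemma B.2.** *Let $\sigma$ be a finite signed measure on $[-1,1]^d$ with $M_\alpha(\sigma)=0$ for all $\alpha\notin\mathcal A$. Then, for almost every $y$,*

$$\int\prod_if(y_i-\beta x_i)\,d\sigma(x)=\sum_{\gamma\in\mathcal A_K}\int\Delta_\gamma(x,y)\,d\sigma(x).$$

*Proof.* Expand the product. Fix $\gamma\in\{0,\dots,K\}^d\setminus\mathcal A$, and let $I=\{i:\gamma_i=K\}$. Any $\alpha$ with $\alpha_i\le\gamma_i$ for all $i\notin I$ lies outside $\mathcal A$. Otherwise, a minimal element of $\mathcal A$ below $\alpha$ would also lie below $\gamma$.

It follows that the $x_I$-marginal of the measure $\prod_{i\notin I}\Delta_{\gamma_i}(x_i,y_i)\,d\sigma(x)$ has all moments equal to zero. This marginal is compactly supported, so it vanishes. Hence the term indexed by $\gamma$ is zero. ∎

### B.3 Proof of (2.4)

Let $\sigma=\mu-\nu$, and let $\mathcal A$ be the upward closure of $\{\alpha:M_\alpha(\sigma)\ne0\}$. Write $p_\mu$ and $p_\nu$ for the observed densities. Since $|\sigma|\le\mu+\nu$, (B.1) and Cauchy–Schwarz give

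$$\Big(\int\Delta_\gamma\,d\sigma\Big)^2\le\big(p_\mu(y)+p_\nu(y)\big)\int\prod_i\widetilde R_{\gamma_i}(x_i,y_i)^2\,d|\sigma|(x).$$

Divide by $p_\mu+p_\nu$ and integrate in $y$. By Lemma B.2,

$$h^2\le\int\frac{(p_\mu-p_\nu)^2}{p_\mu+p_\nu}\le C\sum_{\gamma\in\mathcal A_K}\omega_\gamma(\beta)^2.$$

Each $\gamma$ in the sum lies above a mismatched index $\alpha$, and then $\omega_\gamma\le\omega_\alpha$. ∎

## C Construction of the moment statistics

Let $\phi$ be the density proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$. It is log-concave and satisfies $|\phi^{(p)}|\le C_p\phi^{3/4}$. Define

$$f_b(y)=\int f(y-bz)\phi(z)\,dz,\qquad F_b(y)=\int_{-2}^2f(y-bz)\,dz.$$

Hölder's inequality gives

$$|b^pf_b^{(p)}|\le Cf_b^{3/4}F_b^{1/4}\le CF_b. \tag{C.1}$$

Quotients of the form $0/0$ are read as zero. Assumptions 2.1 and 2.2 are in force in Lemmas C.1 and C.2.

### C.1 Non-smoothness produces information

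**Lemma C.1.** *Let $p\ge s$ be an integer. For every small $b_0$ there is $b\in[b_0,pb_0]$ such that*

$$J:=\int\frac{(b^pf_b^{(p)})^2}{F_b}\ge c\,\omega_p(b)^2.$$

*Proof.* **Step 1: $f_b$ has no deep valleys.** On a closed interval $I$ of length $\ell$, define

$$\tilde f(y)=\min\Big\{\sup_{x\in I,\,x\le y}f(x),\ \sup_{z\in I,\,z\ge y}f(z)\Big\},$$

and set $\tilde f=0$ outside $I$. This function is unimodal, and $f\le\tilde f\le Af$ on $I$. Convolution with a log-concave density preserves unimodality [18]. Hence, for $b\le\ell/4$, the density $f_b$ satisfies (2.1) with constants $A$ and $\ell/2$.

By (C.1), the quantity $I_b=\int(f_b^{(p)})^2/f_b$ is finite. Lemma A.3 gives

$$\|(\sqrt{f_b})^{(p)}\|_2\le C(1+\sqrt{I_b}). \tag{C.2}$$

**Step 2: extrapolation in the bandwidth.** With $f_0=f$, we claim that

$$\Big\|\sum_{j=0}^p(-1)^j\binom pj\sqrt{f_{jb_0}}\Big\|_2\le C\omega_p(b_0). \tag{C.3}$$

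Apply Lemma A.2 with $k=p$ at scale $pb_0$. Put

$$H_y(\lambda)=\Big(\int T_y(\lambda z)^2\phi(z)\,dz\Big)^{1/2}.$$

For $0\le\lambda\le1$, the triangle inequality in $L^2(\phi)$ and part 1 of that lemma show that $\sqrt{f_{\lambda pb_0}(y)}-H_y(\lambda)$ has $L^2(dy)$ norm at most $C\omega_p(b_0)$. It therefore suffices to bound the $p$th difference of $H_y$, with step $1/p$, by $CN(y)$.

If $t_*$ is at most a large constant, then $H_y\le C\Lambda\le CN$ on $[0,1]$, and the bound follows. Otherwise, $\Lambda=\underline u$ and $\Lambda/2\le a_0\le C\Lambda$. The coefficient bounds then give a constant $c_0$ such that $|T_y(\lambda z)-a_0|\le a_0/10$ for $|z|\le1$ and complex $|\lambda|\le c_0t_*$. Thus $H_y$ extends holomorphically to this disc and is bounded there by $C\Lambda$. Cauchy's estimate gives $|H_y^{(p)}|\le C\Lambda t_*^{-p}=CN$ on $[0,1]$. This proves (C.3).

**Step 3: a lower bound on $I_b$.** By (C.3), $u$ is within $C\omega_p(b_0)$ in $L^2$ of a fixed linear combination of the functions $\sqrt{f_{jb_0}}$, $1\le j\le p$. The definition of $\omega_p$ and (C.2) imply that, for $L\ge1$,

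$$\omega_p(Lb_0)\le C\omega_p(b_0)+C(Lb_0)^p\Big(1+\max_{1\le j\le p}\sqrt{I_{jb_0}}\Big).$$

By (2.3), the left side is at least $c_1L^s\omega_p(b_0)$ for small $b_0$. The constants $C$ and $c_1$ do not depend on $L$, so we may fix $L$ with $c_1L^s\ge2C$. Since $p\ge s$, we also have $b_0^p=o(\omega_p(b_0))$. Consequently, for some $b=jb_0$,

$$b^{2p}I_b\ge c_2\,\omega_p(b)^2. \tag{C.4}$$

**Step 4: enlarging the denominator.** Apply Lemma A.2 with $k=p$ at scale $b$, and put $E(y)^2=N(y)^2+\int_{-2}^2e(x,y)^2dx$. Then $\|E\|_2\le C\omega_p(b)$. Since $|T_y|\le C\Lambda$ and $\underline u^2\le f_b$, we have $F_b\le C(f_b+E^2)$.

For small $\zeta>0$, it follows that $F_b\le CE^2$ on the set $\{f_b<\zeta F_b\}$. By (C.1), this set contributes at most

$$C\int_{\{f_b<\zeta F_b\}}\sqrt{f_bF_b}\le C\sqrt\zeta\,\omega_p(b)^2$$

to $b^{2p}I_b$. Fix $\zeta$ so that this is at most half of the lower bound in (C.4). On the complement, $1/F_b\ge\zeta/f_b$. Hence $J\ge\zeta c_2\omega_p(b)^2/2$. ∎

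### C.2 Score statistics

**Lemma C.2.** *For $p$ and $b$ as in Lemma C.1, there are a smooth function $V$ and bounded functions $\psi_0,\psi_1,\dots$ such that $|V^{(p)}(0)|\ge c\,\omega_p(b)$ and, for $|x|\le1$,*

$$\mathbb E\psi_i(bx+\xi_1)=V^{(i)}(x),\qquad\mathbb E\psi_i(bx+\xi_1)^2\le C_i,\qquad|V^{(i)}(x)|\le C_i\,\omega_i(b).$$

*Proof.* Let $\chi=b^pf_b^{(p)}/(F_b\sqrt J)$. This function is bounded by (C.1), and $\int\chi^2F_b=1$. Define

$$\psi_i(y)=(-1)^i\int\chi(y+bz)\phi^{(i)}(z)\,dz,\qquad V(x)=\iint\chi(y)f(y-bz)\phi(z-x)\,dz\,dy.$$

A change of variables gives the formula for the mean, and also $|V^{(p)}(0)|=\sqrt J$. By Cauchy–Schwarz, the second moment is at most $C_i\int\chi^2F_b$.

The function $\phi^{(i)}(\cdot-x)$ annihilates polynomials of degree less than $i$. In the formula for $V^{(i)}$, we may therefore subtract $Q_i(z,y)$ from $f(y-bz)$. Lemma B.1 gives

$$|V^{(i)}(x)|\le C_i\int|\chi(y)|\sqrt{F_b(y)}\Big(\int_{-2}^2R_i(z,y)^2dz\Big)^{1/2}dy\le C_i\,\omega_i(b).\qquad∎$$

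### C.3 Proof of Proposition 3.1

The noise coordinates are independent, so products of one-dimensional statistics have product means and product second moments. It suffices to treat $x^k$ for $d=1$. Approximation errors below are measured in $C^1([-1,1])$.

**Case $k<s$, and arbitrary densities.** Choose $t_0>0$ so that the characteristic function of $\xi_1$ has no zero on $[-kt_0,kt_0]$. For $j\le k$, let $G_j(z)=(\sin(t_0z)/t_0)^j$. Divide each Fourier coefficient of $G_j$ by the corresponding value of the characteristic function. This gives a fixed trigonometric polynomial $g_j$ with $\mathbb Eg_j(z+\xi_1)=G_j(z)$.

The statistic $\beta^{-k}g_k$ is bounded by $C\beta^{-k}$, and its mean $\beta^{-k}G_k(\beta x)$ converges to $x^k$. This proves the claim for arbitrary densities. It also settles the case $k<s$, where $\omega_k(\beta)\asymp\beta^k$.

**Case $k>s$.** We show by induction that *every* $x^k$, $k\ge0$, can be approximated to within any $\eta$ by the mean of a statistic with second moment at most $C_\eta\beta^{-2s}$. The constant statistic handles $k=0$.

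For $k\ge1$, fix an integer $i>s$. Apply Lemma C.2 with $p=i+k$ and $b_0=L\beta$, where $L\ge1$ is to be chosen. Set

$$W=V^{(i)}/V^{(p)}(0),\qquad\lambda=\beta/b\in[1/(pL),\,1/L].$$

Then $W^{(k)}(0)=1$. By (2.3), the derivatives of $W$ through order $k+1$ are bounded on $[-1,1]$ by a constant independent of $L$. The statistic $k!\lambda^{-k}\psi_i/V^{(p)}(0)$ has second moment at most $C_L\beta^{-2s}$, and its mean is

$$k!\lambda^{-k}W(\lambda x)=\sum_{j<k}c_jx^j+x^k+O(1/L),\qquad|c_j|\le C_L.$$

Fix $L$ so that the remainder is at most $\eta/2$. Then subtract $c_j$ times the statistic for $x^j$ supplied by the induction hypothesis, with accuracy $\eta/(2kC_L)$. This completes the induction. Since $\omega_k(\beta)\asymp\beta^s$ for $k>s$, the case follows.

**Case $k=s$.** Apply Lemma C.2 with $p=s$ and $b_0=\beta$, so that $b\asymp\beta$. By Taylor's theorem and (2.3), the mean of $\psi_0$ is

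$$V(\beta x/b)=\sum_{j<s}c_j(\beta x)^j+ax^s+O(\beta^s),\qquad c_j=O(1),\quad|a|\asymp\omega_s(\beta).$$

Since $G_j(z)=z^j+O(z^{j+1})$, some combination of $G_0,\dots,G_{s-1}$ with bounded coefficients has Taylor polynomial $\sum_{j<s}c_jz^j$. Subtract the corresponding combination of the $g_j$ from $\psi_0$. The result has bounded second moment and mean $ax^s+O(\beta^s)$. Divide by $a$ and use $\beta^s=o(\omega_s(\beta))$. ∎

## D Fixed-accuracy sample complexity

We use the following testing bounds [14, Chapter 2]. With $n$ samples, the least sum of the two error probabilities lies between $\frac12(1-h^2/2)^{2n}$ and $(1-h^2/2)^n$. Thus, for $h\le1$ and $\delta\le1/8$, the number of samples needed to make both errors at most $\delta$ is of order

$$h^{-2}\log(1/\delta). \tag{D.1}$$

### D.1 Completion of the proof of Theorem 2.3

The maximum in (2.4) is attained among the finitely many minimal mismatched indices. Let $\alpha$ be one of them, put $a=|M_\alpha(\mu)-M_\alpha(\nu)|$, and take $\eta=a/4$ in Proposition 3.1. By Cauchy–Schwarz,

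$$\frac a2\le|\mathbb E_\mu\Psi_\alpha-\mathbb E_\nu\Psi_\alpha|\le h\,\big(2\mathbb E_\mu\Psi_\alpha^2+2\mathbb E_\nu\Psi_\alpha^2\big)^{1/2}\le\frac{Ch}{\omega_\alpha(\beta)}.\qquad∎$$

### D.2 Proof of Theorem 2.6

Only finitely many levels lie below $\alpha_{\rm glob}$. By minimality, there are inequivalent $\theta$ and $\theta'$ whose moments agree for all $\alpha\prec\alpha_{\rm glob}$. By (2.4), their observed laws satisfy $h\le C\omega_{\alpha_{\rm glob}}(\beta)$. If $2\varepsilon<d_{\rm eq}(\theta,\theta')$, an estimator with accuracy $\varepsilon$ yields a test between them. Apply (D.1). ∎

### D.3 Proof of Theorem 3.2

The set of pairs with $d_{\rm eq}\ge\varepsilon$ is compact. Each such pair is separated by some continuous function $M_\alpha$ with $\alpha\preceq\alpha_{\rm glob}$. Hence there are a finite set $\mathcal B$ of these indices and a constant $a>0$ such that $\max_{\mathcal B}|M_\alpha(\theta)-M_\alpha(\theta')|\ge a$ for all such pairs.

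Take $\eta=a/4$. The maps $\Gamma_\alpha$ then separate these pairs by at least $a/2$.

A mean with second moment at most $v$ can be estimated by median-of-means to within $t$, with failure probability $\delta$, from $C(1+v/t^2)\log(1/\delta)$ samples [15]. At the stated sample size, all $\widehat\Gamma_\alpha$ are therefore within $a/5$ of $\Gamma_\alpha(\theta)$ with probability at least $1-\delta$. On this event, $\max_{\mathcal B}|\Gamma_\alpha(\widehat\theta)-\Gamma_\alpha(\theta)|\le2a/5$, so $d_{\rm eq}(\widehat\theta,\theta)<\varepsilon$. ∎

### D.4 Proof of Theorem 2.7

**$1\Rightarrow3$.** If $u\in H^r$, then $\omega_k(\beta)\le C\beta^{\min(k,r)}$. Thus $\omega_\alpha(\beta)\le C\beta^r$ whenever $|\alpha|\ge r$. A model of moment order $r$ contains an inequivalent pair whose moments agree through degree $r-1$, so (2.4) and (D.1) give the lower bound. The upper bound follows from the argument of Section D.3 and the last statement of Proposition 3.1.

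**$3\Rightarrow2$, and the final assertion.** Let $\mu$ and $\nu$ be laws on $[-1,1]$ whose moments first differ at degree $r$. For example, normalize the positive and negative parts of an $r$th finite difference.

Suppose their sample complexity is not $o(\beta^{-2r})$. By (D.1), $h\le C\beta^r$ along some sequence $\beta\to0$. For $\psi\in C_c^\infty(\mathbb R)$, Taylor's theorem gives

$$\mathbb E_\mu\psi(Y)-\mathbb E_\nu\psi(Y)=\frac{\beta^r}{r!}\big(M_r(\mu)-M_r(\nu)\big)\int\psi^{(r)}f+O(\beta^{r+1}).$$

Apply the Cauchy–Schwarz bound from Section D.1, divide by $\beta^r$, and pass to the limit. We obtain $|\int\psi^{(r)}f|\le C\|\psi\sqrt f\|_2$, with $C$ independent of $\psi$. The Riesz representation theorem gives condition 2.

**$2\Rightarrow1$.** Since $f^{(r)}\in L^1$, the density has a version with $f^{(r-1)}$ locally absolutely continuous. This version satisfies (2.1) by continuity. Apply Lemma A.3. ∎

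## E Proof of Theorem 4.2

**Upper bound.** Use Theorem 3.2 to obtain a preliminary estimate $\tilde\theta$ with accuracy $\eta_0/2$ and failure probability $\delta/2$.

Take $\mathcal B$ from Assumption 4.1. Each function $U_\alpha-x^\alpha$ is $C\eta$-Lipschitz. For small $\eta$, parts 1 and 2 of that assumption therefore give

$$\max_{\alpha\in\mathcal B}|\Gamma_\alpha(\theta)-\Gamma_\alpha(\theta')|\ge\frac c2\,d_{\rm eq}(\theta,\theta')\qquad\text{when }d_{\rm eq}(\theta,\theta')\le\eta_0.$$

With $C\omega_{\alpha_{\rm loc}}^{-2}\varepsilon^{-2}\log(1/\delta)$ further samples, all these means can be estimated to within $c\varepsilon/4$, with failure probability $\delta/2$. Minimize the criterion in (3.1) over the ball of radius $\eta_0/2$ about $\tilde\theta$. When both stages succeed, the resulting error is at most $\varepsilon$.

**Lower bound.** Theorem 2.6 gives the global term. For the local term, put $X_t=S(Z;\theta_t)$, and let $p_t$ be the observed density under $\theta_t$. Apply Lemma B.2 with $\mathcal A=\{\alpha:\alpha\succeq\alpha_{\rm loc}\}$ to obtain

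$$p_t-p_0=\sum_{\gamma\in\mathcal A_K}\mathbb E\big[\Delta_\gamma(X_t,\cdot)-\Delta_\gamma(X_0,\cdot)\big].$$

Since $s>1$, we have $f'=2uu'\in L^1$. The polynomials $Q_k$ have coefficients in $L^1$. Both sides are therefore $C^1$ in $t$ with values in $L^1(\mathbb R^d)$, and

$$\dot p_t=\sum_{\gamma\in\mathcal A_K}\mathbb E\big[\dot X_t\cdot\nabla_x\Delta_\gamma(X_t,\cdot)\big].$$

Use (B.1) for both $\Delta_k$ and $\partial_x\Delta_k$. Cauchy–Schwarz gives

$$\dot p_t(y)^2\le Cp_t(y)\sum_{\gamma\in\mathcal A_K}\mathbb E\prod_i\widetilde R_{\gamma_i}(X_{t,i},y_i)^2.$$

Hence $\int\dot p_t^2/p_t\le C\omega_{\alpha_{\rm loc}}(\beta)^2$. Integrating the derivative of $\sqrt{p_t+\epsilon}$ and letting $\epsilon\to0$ shows that $h(p_t,p_0)\le Ct\,\omega_{\alpha_{\rm loc}}(\beta)$. Take $t=3\varepsilon/c$, so that $d_{\rm eq}(\theta_t,\theta_0)>2\varepsilon$, and apply (D.1). ∎

## F Proofs of the applications

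### F.1 Proof of Corollary 5.1

A permutation preserves the polynomial $\sum_i\theta_i^2\theta_{i+1}$ exactly when it preserves the directed cycle, that is, when it is a cyclic shift. The non-generic signals therefore lie in a proper algebraic subset.

**Global index.** We show that $\alpha_{\rm glob}=(2,1,0,\dots,0)$.

If $s\le3$, then (2.3) gives $\omega_k\gtrsim\beta^s\gtrsim\omega_1\omega_2$ for every $k$. The moments at or below this index thus include all power sums of $\theta$, which determine its entries up to permutation. The moment $\mathbb EX_1^2X_2$ then determines the orbit.

If $s>3$, they include all moments of degree at most three. These determine $|\hat\theta_j|^2$ and $\hat\theta_j\hat\theta_l\overline{\hat\theta_{j+l}}$. For two signals that share these values, $j\mapsto\hat\theta'_j/\hat\theta_j$ is a character of $\mathbb Z_d$, so the signals differ by a shift.

Conversely, a generic signal and its reversal are inequivalent, but they share all moments $\mathbb EX_i^k$ and $\mathbb EX_iX_j$. Every mismatched index therefore lies above a permutation of $(2,1,0,\dots)$ or $(1,1,1,0,\dots)$. Since $\omega_1^3\le\omega_1\omega_2$ by (2.2), no cheaper moment separates the pair.

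**Local index.** Let $s>1$ and $s\ne3$. We verify Assumption 4.1 with $\alpha_{\rm loc}=(3,0,\dots,0)$. Part 1 follows by coupling the shifts.

For part 2, compactness reduces the claim to finding finitely many moments with $\alpha\preceq\alpha_{\rm loc}$ whose differential is injective on $\Theta$. If $s<3$, use the first $d$ power sums. Their Jacobian is a rescaled Vandermonde matrix, which is invertible because the entries are distinct.

If $s>3$, use all moments of degree at most three. A vector in the kernel of the differential preserves the Fourier magnitudes, so its Fourier coefficients have the form $\mathrm i\varphi_j\hat\theta_j$ with $\varphi_j$ real. The third moments force $\varphi_{j+l}=\varphi_j+\varphi_l$ on $\mathbb Z_d$, and hence $\varphi=0$.

For part 3, (2.2) shows that $\alpha\prec\alpha_{\rm loc}$ implies $|\alpha|\le2$. Start at an interior point of $\Theta$ and multiply $\hat\theta_{\pm1}$ by $e^{\pm\mathrm it}$. This preserves all moments of degree at most two and, for small $t$, moves the orbit by a distance of order $t$.

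Theorems 2.6, 3.2 and 4.2 now give the result. ∎

### F.2 Proof of Corollary 5.2

For $s<1$, the truncated degree $|\alpha|_s$ is $s$ times the number of nonzero entries of $\alpha$. Agreement through truncated degree $ks$ is therefore the same as agreement of all marginals of $X$ on at most $k$ coordinates.

Agreement of the one-coordinate marginals forces $\theta'=\theta\circ\pi$ for some permutation $\pi$. Let $O$ be the $G$-orbit of a $k$-tuple of indices. The corresponding marginal is uniform on $\theta(O)$ under $\theta$, and uniform on $\theta(\pi O)$ under $\theta'$. Since the entries of $\theta$ are distinct, all these marginals agree exactly when $\pi$ belongs to the $k$-closure of $G$. Hence $\rho=s\,k(G)$. ∎

### F.3 Proof of Corollary 5.3

We use the dimension count of Dym and Gortler [17]. Fix a pair $(\theta,\theta')\in\mathbb R^{2m}$ at which some moment of $S_0$ of degree at most $r$ differs. The rows $v\in\mathbb R^q$ for which $\mathbb E\langle v,S_0\rangle^k$ agrees at $\theta$ and $\theta'$ for every $k\le r$ form a proper algebraic subset.

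Consider the triples $(\theta,\theta',B)$ in which all $d$ rows of $B$ fail to separate such a pair. They form a semi-algebraic set of dimension at most $2m+d(q-1)<dq$. Its projection to the space of matrices has measure zero. For every other $B$, the moments $\mathbb EX_i^k$ with $k\le r$ separate $\Theta$.

Conversely, some inequivalent pair has matching moments through degree $r-1$, and this remains true after applying $B$. By (2.2), each mismatched index of this pair satisfies $\omega_\alpha\le\omega_{|\alpha|}\le\omega_r$. Thus $\alpha_{\rm glob}=(r,0,\dots,0)$, and Theorems 2.6 and 3.2 apply. ∎
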